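\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools,booktabs}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bit}{bit}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}_{\mathrm{c}}}
\newcommand{\Qq}{\mathcal{Q}_{\mathrm{q}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Reward Warping Is Worth One Dimension:\\
Optimal Planning Horizons for Optimization-Based Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization-based critics for offline reinforcement learning (RL) estimate a Q-function by passing the optimal value of a lookahead program through a monotone scalar function, the reward warping function (RWF). Since the RWF cannot reorder state-action pairs, it looks like a mere calibration. In this paper, we show that it changes the approximation exponent. For linear programs of fixed width and concave Lipschitz targets in $d\ge2$ variables, the planning horizon needed for accuracy $\epsilon$ with an RWF of steepness $\kappa$ is $\epsilon^{-(d-1)/2}+\epsilon^{-d/2}/\sqrt{\log\kappa}$, up to logarithmic factors in $1/\epsilon$. Warping therefore saves exactly one dimension, and only an exponentially steep warp gives a polynomial saving. We also obtain the optimal exponent for quasiconcave targets in every dimension. For $d\ge3$, a whole quasiconcave function costs no more than one of its level sets in the worst case, again up to logarithms.
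\end{abstract}

\section{Introduction}
\label{sec:intro}
Guarantees for offline RL depend on how well the critic class can represent the Q-function. In control applications, a natural critic is the optimal value $\phi(s,a)$ of a model predictive control (MPC) problem whose first state and action are fixed \cite{gros}. Its expressive power grows with the planning horizon $T$, and so does the cost of evaluating it.

The implicit actor-critic (iAC) of Khattar and Jin \cite{iac} adds one component. Its critic is $\psi(\phi(s,a))$, where $\psi$ is a monotone \emph{reward warping function (RWF)}. However, the realizability estimate of \cite{iac} makes no use of $\psi$, and both experiments there take $\psi$ affine. There is also a reason to expect little from it. The program must already have the right level sets, and $\psi$ only labels them. If the target is concave, the correct labels are ones that a linear program (LP) can produce unaided. In this paper, we ask \emph{whether warping can replace planning horizon, and at what rate of exchange.}

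We find that it can. The freedom to relabel lets the program place different level sets at very different cost scales. At each scale, the same stages can then describe a different polytope. We call this reuse \emph{folding}.

\emph{Contributions.} First, we construct an LP of fixed width whose level sets run through $N$ nested polytopes of $n$ bits each, with horizon $\cO((N+n)\log 2N)$ in place of $\cO(Nn)$ (Proposition \ref{prop:fold}). Second, we show that a program of horizon $T$, observed at $\Lambda$ consecutive dyadic cost scales, reveals at most about $T\sqrt\Lambda$ bits (Proposition \ref{prop:entropy}). Third, we determine the optimal horizon, up to factors of $\log(1/\epsilon)$, as
\[
\epsilon^{-(d-1)/2}+\sqrt H+H/\sqrt{\log\kappa}
\]
(Theorem \ref{thm:main}). Here, $d$ is the state-action dimension, $\epsilon$ is the accuracy, and $\kappa$ is the steepness of the RWF. For concave targets, $H=\epsilon^{-d/2}$ and every $\kappa\ge2$ is covered. For quasiconcave targets, $H=\epsilon^{-(d+1)/2}$ and $\kappa$ is assumed large.

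\subsection{Related Work}
Approximating a concave Lipschitz function by a minimum of affine functions takes of order $\epsilon^{-d/2}$ pieces \cite{dudley,bi}. The same count of constraints is obtained in \cite{jin} for LP solution functions and smooth targets, and it is the basis of the realizability estimate in \cite{iac}. In contrast, a warped critic needs only about $\epsilon^{-(d-1)/2}$ constraints and coefficients for concave targets when $d\ge2$. Dense extended formulations save constraints in a different way \cite{ksz}; they lack the stagewise structure studied here.

Fenchel \cite{fenchel} asked which quasiconcave functions are monotone transforms of concave ones. See \cite{cr} for a characterization and \cite{kannai} for qualitative approximation. The closest quantitative work that we know is by Park and Kim \cite{pk}. They approximate Lipschitz quasiconvex functions uniformly by networks of size $\cO(\epsilon^{-(d+1)})$ with many monotone branches. For monotone transforms of smooth convex functions, they recover the convex exponent in a Sobolev norm, with optimality for affine transforms. We use a single monotone function and prove matching bounds. We know of no earlier result in which it improves the exponent for targets that are already concave.

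Our proofs borrow several ideas. Packing many bits into one coefficient comes from neural networks \cite{bmm,yar18}, and our decoder is related to the self-similar construction of the parabola in \cite{yar17}. We linearize products as in \cite{mccormick}. Widely separated scales in one LP appear in tropical constructions of central paths \cite{abgj}. The lower bounds combine sign-pattern counting \cite{warren,gj}, rescaling and rounding of extended formulations \cite{rothvoss}, and blockwise counting in the spirit of \cite{nech}.

\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $[m:n]=\{m,\dots,n\}$. Logarithms are in base 2. The norm $\|\cdot\|$ is the supremum norm, $\B$ is its unit ball, and $d_H$ is the Hausdorff distance. Distances and Lipschitz constants refer to this norm. We set $\osc f=\sup f-\inf f$.

\emph{Paper organization.} Section \ref{sec:prelim} defines the critic and target classes. Section \ref{sec:fold} builds the folded critic. Section \ref{sec:analysis} gives the optimal horizon, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

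\section{Preliminaries}
\label{sec:prelim}
\subsection{Markov decision process}
We consider a Markov decision process (MDP) with state space $[0,1]^{n_s}$, action space $[0,1]^{n_a}$, bounded reward $r$, and discount factor $\gamma\in(0,1)$. We write $x=(s,a)\in X\coloneqq[0,1]^d$, where $d=n_s+n_a\ge1$. A deterministic policy $\pi$ has expected return $J(\pi)$ and Bellman operator $(\mathcal T^\pi f)(x)=r(x)+\gamma\,\mathbb E[f(s',\pi(s'))\mid x]$. We denote an optimal policy by $\pi^*$ and its Q-function by $Q^*$.

\subsection{Lookahead programs and warped critics}
A \emph{chain} of width $w$ and horizon $T\ge1$ is a linear system
\begin{equation}
\label{eq:chain}
A_tz_{t-1}+B_tz_t\le b_t,\qquad t\in[T],
\end{equation}
in which each $z_t$ and each $b_t$ has at most $w$ entries. It \emph{describes} the set of all $z_0$ that extend to a solution. A \emph{lookahead program} adds linear surrogate rewards:
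\begin{equation}
\label{eq:phi}
\phi(x)=\max\Big\{\sum_{t=0}^T\bar r_t^\top z_t:\ z_0=x,\ \eqref{eq:chain}\text{ holds}\Big\}.
\end{equation}
We require $\phi$ to be finite on $X$, so it is concave and continuous there. This is the linear critic optimization of \cite{iac}, with a bounded number of auxiliary coordinates allowed in the planned state. All coefficients are free real parameters.

\begin{definition}[Steepness]
A \emph{critic} is a function $f=\psi\circ\phi$ on $X$ with $\psi$ nondecreasing. Its \emph{steepness} is the least $\kappa\in[0,\infty]$ such that
\[
|f(x)-f(x')|\le\kappa\,\frac{|\phi(x)-\phi(x')|}{\osc\phi}
\]
whenever $\phi(x)\ne\phi(x')$.
\end{definition}

Steepness does not depend on the units of $\phi$. For an affine RWF, it equals $\osc f$.

We denote by $\Qc$ and $\Qq$ the concave and the quasiconcave 1-Lipschitz functions on $X$. Every critic is quasiconcave, and so is every uniform limit of critics. Hence no 1-Lipschitz target outside $\Qq$ can be approximated arbitrarily well.

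\begin{definition}[Optimal horizon]
For a fixed width $w$, $T^*(\mathcal Q,\epsilon,\kappa)$ is the least $T$ such that every $Q\in\mathcal Q$ has a critic $f$ of horizon at most $T$ and steepness at most $\kappa$ with $\|f-Q\|\le\epsilon$.
\end{definition}

\section{Folded critic framework}
\label{sec:fold}
The input to the construction is $N=2^L$ lists of $M$ points, where $L\ge0$. For $k\in[0:N-1]$, list $k$ consists of points $(p_{k,i},q_{k,i})\in\mathcal G^d\times\mathcal G$, $i\in[M]$, on the $n_b$-bit grid
\[
\mathcal G=\Big\{\tfrac{1}{2^{n_b}-1}\textstyle\sum_{j=0}^{n_b-1}2^j\beta_j:\ \beta_j\in\{0,1\}\Big\}.
\]
We also fix height factors $h_1,\dots,h_M\in[0,1]$, a margin $\varrho\in[0,1]$, and a tolerance $\delta\in(0,1]$. Define
\begin{align*}
P_k&=\conv\{p_{k,i}:i\in[M]\}+\varrho\B,\\
E_k&=\conv\{(p_{k,i},h_iq_{k,i}):i\in[M]\}+\varrho\B\times\{0\},\\
\hat E_k&=\conv\Big(E_k\cup\textstyle\bigcup_{j<k}P_j\times\{0\}\Big).
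\end{align*}
In our applications, $E_k$ is the $k$th horizontal slab of an epigraph, rescaled to unit height. We call $(k,y)$ a \emph{witness} for $x\in X$ if $(x,y)\in E_k$ and $x\in P_j$ for all $j\ge k$.

\subsection{Budget and scale separation}
The program minimizes one variable $\tau$, the \emph{budget}. Let $\bit_1(k),\dots,\bit_L(k)$ be the binary digits of $k$, most significant first. For $\ell\in[0:L]$, let $k_\ell=2^{L-\ell}\lfloor k/2^{L-\ell}\rfloor$ be the number obtained by keeping the first $\ell$ digits. We define a scale ratio and \emph{prices} by
\[
R=12(L+1)M\,64^N/\delta,\qquad \vartheta_k=R^{3(k_1+\dots+k_L)}.
\]
A \emph{purchase} is a vector of variables $\lambda_0,\dots,\lambda_{N-1}\ge0$ with
\[
\textstyle\sum_j\lambda_j\le1,\qquad\sum_j\lambda_j\vartheta_j\le\tau.
\]
Each purchase has its own variables, and all use the same $\tau$.

\begin{lemma}
\label{lem:scale}
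If $\tau\le R\vartheta_k$, then for every purchase and every $\ell\in[0:L]$,
\[
\sum_{j:\,j_\ell\ne k_\ell}\lambda_jR^{j_\ell-k_\ell}\le\frac2R.
\]
\end{lemma}

Cheaper items are too small to matter, and dearer items are unaffordable. Thus the budget selects one entry of a table.

\subsection{Decoder}
Each table entry will hold a word $\beta\in\{0,1\}^N$. Put $\langle\beta\rangle=3\sum_i4^{-i}\beta_i$ and $\mathrm{code}(\beta)=(\langle\beta\rangle,\langle\beta\rangle^2)\in[0,1]^2$. A \emph{decoder} with mass $m\ge0$ consists of the constraints $\alpha_N=\zeta_N=0$ and, for $i\in[N]$,
\begin{equation}
\label{eq:decoder}
\begin{aligned}
&0\le e_i\le m,\qquad 4\alpha_{i-1}=3e_i+\alpha_i,\\
&16\zeta_{i-1}\ge9e_i+6\max\{0,e_i+\alpha_i-m\}+\zeta_i.
\end{aligned}
\end{equation}
The last line is a pair of linear inequalities.

\begin{lemma}
\label{lem:decoder}
The decoder has a solution with $e=m\beta$ and $(\alpha_0,\zeta_0)=m\,\mathrm{code}(\beta)$. Moreover, every solution satisfies
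\[
\|e-m\beta\|\le64^N\|(\alpha_0,\zeta_0)-m\,\mathrm{code}(\beta)\|.
\]
\end{lemma}

\subsection{Programmable membership test}
A \emph{test} acts on variables $(m,\xi,\eta)\in\R\times\R^d\times\R$. It is specified by a level $\ell\in[0:L]$ and a map $I$ from $[0:N-1]$ to itself such that $I(j)$ depends only on $j_\ell$.

Write out the $M(d+1)n_b$ digits of each list, point by point, and cut them into words of length $N$, padding with zeros. Let $\beta^{\nu}(k)$ be the $\nu$th word of list $k$. For each $\nu$, the test contains one purchase and one decoder of mass $m$, linked by
\begin{equation}
\label{eq:lookup}
(m,\alpha_0,\zeta_0)=\sum_j\lambda_jR^{j_\ell}\big(1,\mathrm{code}(\beta^\nu(I(j)))\big).
\end{equation}
It also contains weights $\mu_1,\dots,\mu_M\ge0$ with sum $m$. Each digit of point $i$ has a decoder output $e$, and we give it a further variable $\hat e$ with
\begin{equation}
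\label{eq:product}
0\le\hat e\le\mu_i,\qquad\hat e\le e,\qquad\mu_i-\hat e\le m-e.
\end{equation}
Let $(\hat p_i,\hat q_i)$ be the result of substituting these variables for the digits in the grid expansion of point $i$. The last constraints of the test are
\begin{equation}
\label{eq:output}
\textstyle\|\xi-\sum_i\hat p_i\|\le\varrho m,\qquad\eta=\sum_ih_i\hat q_i.
\end{equation}
We say that $(m,\xi,\eta)$ \emph{passes} if the other variables of the test can be chosen feasibly.

\begin{lemma}
\label{lem:test}
\emph{1)} The zero vector passes for every $\tau\ge0$. If $\tau\ge\vartheta_k$ and $(x,y)\in E_{I(k)}$, then $R^{k_\ell}(1,x,y)$ passes.

\emph{2)} If $\tau\le R\vartheta_k$ and $(m,\xi,\eta)$ passes, then $\bar m\coloneqq R^{-k_\ell}m\in[0,2]$, and $R^{-k_\ell}(m,\xi,\eta)$ is within $2M64^N/R$ of $\bar m(1,x',y')$ for some $(x',y')\in E_{I(k)}$.
\end{lemma}

The above lemma shows that one set of constraints tests membership in different polytopes at different budgets.

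\subsection{Overall program}
One test is not enough. By convexity, a solution may mix an expensive plan with cheaper ones, and the cheaper part is invisible at the scale of the test. We therefore split that part into dyadic groups and test each group at its own scale.

Let $\mathcal K=\{(m,\xi)\in\R\times\R^d:0\le\xi_i\le m\ \forall i\}$. We call $m$ the mass of $(m,\xi)$; on $\mathcal K$ it equals the norm. Put $R_\ell=R^{2^{L-\ell}}$ and $Z_0=(1,x)$. For each $\ell\in[L]$, we impose
\begin{gather}
Z_{\ell-1}=U_\ell+V_\ell,\qquad Z_\ell=U_\ell+R_\ell V_\ell,\label{eq:split}\\
\mathrm{mass}(V_\ell)=\textstyle\sum_{j:\,\bit_\ell(j)=1}\lambda_jR^{j_{\ell-1}},\label{eq:gate}
\end{gather}
where $U_\ell,V_\ell\in\mathcal K$ and $\lambda$ is a purchase. We require $(U_\ell,\eta_\ell)$, with $\eta_\ell$ free, to pass the test of level $\ell-1$ with $I(j)=j_{\ell-1}+2^{L-\ell}-1$. Finally, $(Z_L,\eta)$ must pass the test of level $L$ with $I(j)=j$, and one more purchase must satisfy
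\begin{equation}
\label{eq:height}
\textstyle\eta=\sum_j\lambda_jR^j,\qquad R\sum_j\lambda_j\vartheta_j\le\tau.
\end{equation}
Let $\phi(x)$ be the maximum of $-\tau$. Let $\Theta:[0,N]\to\R$ interpolate $\Theta(0)=0$ and $\Theta(k+1)=R\vartheta_k$ linearly. All its slopes are at least 1, and
\begin{equation}
\label{eq:range}
\log\Theta(N)=\cO\big(N(L+1)(N+\log(M/\delta))\big).
\end{equation}

\begin{proposition}[Folding]
\label{prop:fold}
Suppose that every $x\in X$ has a witness. Then $\phi$ is the value of a lookahead program of width $\cO(d)$ and horizon $\cO((L+1)(N+Mdn_b))$. Moreover, $\phi=-\Theta\circ\sigma$ for a function $\sigma:X\to[0,N]$ such that:

\emph{1)} $\sigma(x)\le k+\max\{y,\delta\}$ for every witness $(k,y)$ for $x$;

\emph{2)} if $\sigma(x)=k+y$ with $k\in[0:N-1]$ and $y\in[0,1]$, then some $(x',y')\in\hat E_k$ has $\|x-x'\|\le\delta$ and $y'\le y+\delta$.
\end{proposition}

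The constants here are absolute. The optimal value reports the slab that contains $x$ and the height within it, on the distorted scale $\Theta$. The RWF will undo this distortion.

\section{Theoretical analysis for warped critics}
\label{sec:analysis}
From now on, constants may depend on $d$ and $w$.

\subsection{Information carried across cost scales}
Call a polytope $E\subseteq[0,1]^{d+1}$ \emph{grounded} if it meets $X\times\{0\}$. Its $j$th \emph{window} is
\[
E^{(j)}=\{(x,y)\in[0,1]^{d+1}:(x,2^{-j}y)\in E\}.
\]

\begin{proposition}
\label{prop:entropy}
Let $\Lambda\ge1$ be an integer and $\delta\in(0,\frac12]$. The grounded polytopes described by chains of width $w$ and horizon $T$ can be divided into
\[
2^{\cO(T(\sqrt\Lambda+\log(T/\delta)))}
\]
classes such that $d_H(E^{(j)},E'^{(j)})\le\delta$ for all $j\in[0:\Lambda-1]$ whenever $E$ and $E'$ are in the same class.
\end{proposition}

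Describing the windows one at a time would take about $T\Lambda$ bits. The square root agrees with folding, which reuses each stage $N$ times over roughly $N^2$ dyadic scales.

\subsection{Optimal planning horizon}
\begin{theorem}
\label{thm:main}
Let $w\ge C_0d$, where $C_0$ is an absolute constant. There are $c,C,\epsilon_0>0$, depending only on $d$ and $w$, with the following property. Let $\epsilon\in(0,\epsilon_0]$ and $\kappa\in[2,\infty]$, and suppose that either

\emph{1)} $\mathcal Q=\Qc$ and $H=\epsilon^{-d/2}$; or

\emph{2)} $\mathcal Q=\Qq$, $H=\epsilon^{-(d+1)/2}$, and $\log\kappa\ge C\epsilon^{-1}\log^2(1/\epsilon)$.

\noindent Then, with $\Phi=\epsilon^{-(d-1)/2}+\sqrt H+H/\sqrt{\log\kappa}$,
\[
\frac{c\,\Phi}{\log(1/\epsilon)}\le T^*(\mathcal Q,\epsilon,\kappa)\le C\,\Phi\log^3(1/\epsilon).
\]
The upper bound is attained with a piecewise linear RWF.
\end{theorem}

The first term of $\Phi$ is the cost of a single level set, which no relabeling can reduce. The second arises because a program of horizon $T$ can order only $\cO(T^2)$ pairs of points independently. The third is the rate of exchange between horizon and steepness. Table \ref{tab:exponents} lists the resulting exponents.

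\begin{table}[t]
\centering
\caption{Exponent $p$ of the optimal horizon $\epsilon^{-p+o(1)}$.}
\label{tab:exponents}
\begin{tabular}{llccc}
\toprule
Target & RWF & $d=1$ & $d=2$ & $d\ge3$\\
\midrule
concave & affine & $1/2$ & $1$ & $d/2$\\
concave & monotone & $1/4$ & $1/2$ & $(d-1)/2$\\
quasiconcave & monotone & $1/2$ & $3/4$ & $(d-1)/2$\\
\bottomrule
\end{tabular}
\end{table}

For concave targets with $d\ge2$, steepness $\kappa=2^{\epsilon^{-u}}$ shortens the horizon by a factor $\epsilon^{-\min\{u,1\}/2}$, up to logarithms. In particular, an RWF whose steepness is polynomial in $1/\epsilon$ has the same exponent as an affine one.

\subsection{Consequences for realizability}
Let $\pi_\phi(s)$ be a measurable choice of a maximizer of $\phi(s,\cdot)$. This is the actor that solves the critic's own program.

\begin{corollary}
\label{cor:rl}
In either case of Theorem \ref{thm:main}, every MDP with $Q^*\in\mathcal Q$ has a critic $f=\psi\circ\phi$ of steepness at most $\kappa$ and horizon at most $C\Phi\log^3(1/\epsilon)$ such that
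\[
\|f-\mathcal T^{\pi_\phi}f\|\le(1+\gamma)\epsilon,\quad J(\pi^*)-J(\pi_\phi)\le\frac{2\epsilon}{1-\gamma}.
\]
Conversely, in some MDP with $Q^*\in\mathcal Q$, every critic of steepness at most $\kappa$ that satisfies $\|f-\mathcal T^\pi f\|\le\epsilon$ for some policy $\pi$ has horizon at least $c\Phi/\log(1/\epsilon)$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}
We determined, up to logarithms, how much planning horizon a monotone warp can replace. The results concern representation. The folded programs have very large coefficients, and we do not claim that they are easy to train. Programs of unbounded width, and quasiconcave targets below the steepness in Theorem \ref{thm:main}, are not covered.

\appendices
\section{Supporting results and proofs}
We use four published facts.

\emph{(F1)} Every nonempty compact convex $K\subseteq[0,1]^q$ contains $\cO_q(\epsilon^{-(q-1)/2})$ points whose convex hull is within Hausdorff distance $\epsilon$ of $K$ \cite{bi}.

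\emph{(F2)} For $q\ge2$ and small $\epsilon$, there are at least $2^{c_q\epsilon^{-(q-1)/2}}$ nonempty compact convex subsets of $[0,1]^q$ at pairwise Hausdorff distance greater than $\epsilon$ \cite{dudley,bron}.

\emph{(F3)} Any $n\ge p$ polynomials of degree at most $D$ in $p$ real variables realize at most $(\cO(Dn/p))^p$ sign vectors in $\{-,0,+\}^n$ \cite{warren,pr}.

\emph{(F4)} Every convex body in $\R^q$ has an invertible affine image between $\B$ and $q^{3/2}\B$, by John's theorem. The nonempty compact convex subsets of a cube form a compact space under $d_H$, by Blaschke's theorem \cite{schneider}.

\subsection{The folded critic}

\textbf{Proof of Lemma \ref{lem:scale}.}
\begin{proof}
The terms with $j_\ell<k_\ell$ contribute at most $1/R$. If $D=j_\ell-k_\ell\ge1$, then $j>k$, so every truncation of $j$ is at least the corresponding truncation of $k$. Hence $\vartheta_j/\vartheta_k\ge R^{3D}\ge R^{D+2}$. These terms contribute at most $R^{-2}\tau/\vartheta_k\le1/R$.
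\end{proof}

\textbf{Proof of Lemma \ref{lem:decoder}.}
\begin{proof}
The case $m=0$ is immediate, so by homogeneity let $m=1$. Every solution has $\alpha_i\in[0,1]$. For $e,\alpha\in[0,1]$,
\begin{align*}
e\alpha-\max\{0,e+\alpha-1\}&=\min\{e\alpha,(1-e)(1-\alpha)\}\\
&\le e(1-e),
\end{align*}
as one sees by comparing $\alpha$ with $1-e$. Both sides vanish when $e\in\{0,1\}$. Thus $e=\beta$ and $\zeta_i=\alpha_i^2$ give the required solution.

For a general solution, put $\rho=\|(\alpha_0,\zeta_0)-\mathrm{code}(\beta)\|$ and $D_i=\zeta_i-\alpha_i^2$. Then $D_0\le3\rho$ and $D_N=0$. Subtracting $16\alpha_{i-1}^2=9e_i^2+6e_i\alpha_i+\alpha_i^2$ from the last line of \eqref{eq:decoder} gives
\[
16D_{i-1}\ge3e_i(1-e_i)+D_i.
\]
Therefore, all $D_i$ are nonnegative and $e_i(1-e_i)\le16^N\rho$. A nearest binary vector $\tilde\beta$ to $e$ then satisfies $\|e-\tilde\beta\|\le2\cdot16^N\rho$, which proves the claim if $\tilde\beta=\beta$.

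Otherwise, $\langle\tilde\beta\rangle$ and $\langle\beta\rangle$ are distinct multiples of $3\cdot4^{-N}$. Since $\alpha_0=3\sum_i4^{-i}e_i$, they differ by at most $2\cdot16^N\rho+\rho\le3\cdot16^N\rho$. Hence $64^N\rho\ge1\ge\|e-\beta\|$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:test}.}
\begin{proof}
\emph{1)} For the zero vector, set all variables of the test to zero. For $R^{k_\ell}(1,x,y)$, let every purchase put weight 1 on $k$, and use the decoder solutions of Lemma \ref{lem:decoder}. Let $\mu_i/m$ be convex weights that represent $(x,y)$ in $E_{I(k)}$. Let each $\hat e$ be $\mu_i$ times the true digit.

\emph{2)} Lemma \ref{lem:scale} and \eqref{eq:lookup} give $0\le\bar m\le1+2/R$. All terms of \eqref{eq:lookup} with $j_\ell=k_\ell$ carry the word $\beta^\nu(I(k))$. As codes lie in $[0,1]^2$, Lemma \ref{lem:scale} also gives
\[
\|(\alpha_0,\zeta_0)-m\,\mathrm{code}(\beta^\nu(I(k)))\|\le2R^{k_\ell-1}.
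\]
Put $\rho=2\cdot64^NR^{k_\ell-1}$. By Lemma \ref{lem:decoder}, the output $e$ for a digit $b$ of list $I(k)$ has $|e-mb|\le\rho$. For both values of $b$, \eqref{eq:product} implies $|\hat e-\mu_ib|\le|e-mb|$. The weights in a grid expansion sum to 1, so
\[
\|(\hat p_i,\hat q_i)-\mu_i(p_{I(k),i},q_{I(k),i})\|\le\rho.
\]
Summing over $i$ and using \eqref{eq:output} proves the claim.
\end{proof}

\textbf{Proof of Proposition \ref{prop:fold}.}
\begin{proof}
\emph{Size.} The budget is chosen in the first stage and copied forward. Long sums are formed one term per stage in a running total. A purchase thus takes $\cO(N)$ stages and $\cO(1)$ coordinates. A test processes its words in order, running each purchase and then its decoder. The stage that produces $e$ also produces $\hat e$ and adds its contribution to the totals in \eqref{eq:output}. Since digits are ordered point by point, only one $\mu_i$ and the partial sum of the weights need to be stored. A test therefore takes $\cO(N+Mdn_b)$ stages of width $\cO(d)$. The $L+1$ tests and the $L+1$ remaining purchases are placed one after another, carrying only $\tau$, the current $U_\ell,V_\ell$ or $Z_\ell$, and one height variable.

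For the two properties, note that $\Theta(k)\le\Theta(k+1)/R$. Hence, for $y\in[0,1]$,
\begin{equation}
\label{eq:theta}
y\le\frac{\Theta(k+y)}{R\vartheta_k}\le\min\Big\{1,\ y+\frac1R\Big\}.
\end{equation}

\emph{Property 1).} Let $(k,y)$ be a witness for $x$, and take $\tau=R\vartheta_k\max\{y,\delta\}\ge\vartheta_k$. Set $Z_\ell=R^{k_\ell}(1,x)$. If $\bit_\ell(k)=1$, take $U_\ell=0$ and put weight 1 on $k$ in \eqref{eq:gate}. If $\bit_\ell(k)=0$, take $V_\ell=0$ and the zero purchase. In the second case, the test of $U_\ell$ has $I(k)\ge k$, so $x\in P_{I(k)}$. By Lemma \ref{lem:test}, all tests pass with suitable $\eta_\ell$ and with $\eta=R^ky$. Weight $y$ on $k$ satisfies \eqref{eq:height}.

By \eqref{eq:theta}, the least feasible budget thus lies between 0 and $\Theta(k+\max\{y,\delta\})$. This defines $\sigma$ and proves 1).

\emph{Property 2).} Take a feasible solution with $\tau=\Theta(k+y)\le R\vartheta_k$. Put $\bar Z_\ell=R^{-k_\ell}Z_\ell$, $(\bar U_\ell,\bar V_\ell)=R^{-k_{\ell-1}}(U_\ell,V_\ell)$, and $\bar\eta=R^{-k}\eta$.

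Suppose $\bit_\ell(k)=0$. Then $k_\ell=k_{\ell-1}$, and each $j$ in \eqref{eq:gate} has $j_\ell\ne k_\ell$ and $R_\ell R^{j_{\ell-1}}=R^{j_\ell}$. By \eqref{eq:split} and Lemma \ref{lem:scale},
\[
\|\bar Z_{\ell-1}-\bar Z_\ell\|\le R_\ell\|\bar V_\ell\|\le2/R.
\]
Suppose $\bit_\ell(k)=1$. Then $\bar Z_\ell=\bar V_\ell+\bar U_\ell/R_\ell$, and $\|\bar U_\ell\|\le2$ by Lemma \ref{lem:test}. Hence
\[
\|\bar Z_{\ell-1}-\bar U_\ell-\bar Z_\ell\|\le2/R.
\]
Adding over $\ell$, we obtain
\[
\Big\|(1,x,\bar\eta)-(\bar Z_L,\bar\eta)-\sum_{\ell:\,\bit_\ell(k)=1}(\bar U_\ell,0)\Big\|\le\frac{2L}R.
\]
Each $U_\ell$ in this sum is tested with $I(k)=k_\ell-1<k$, and $(Z_L,\eta)$ is tested with $I(k)=k$. By Lemma \ref{lem:test}, there are $\mu\ge0$ and $(x',y')\in\hat E_k$ with
\[
\|(1,x,\bar\eta)-\mu(1,x',y')\|\le\frac{2L+2(L+1)M64^N}R\le\frac\delta3.
\]
In particular, $|\mu-1|\le\delta/3$. Since $\|x'\|\le2$ and $y'\in[0,1]$, we get $\|x-x'\|\le\delta$ and $y'\le\bar\eta+2\delta/3$. Finally, $R^{j-k}\le\vartheta_j/\vartheta_k$ for $j\ge k$, so \eqref{eq:height} and \eqref{eq:theta} give
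\[
\bar\eta\le\frac1R+\frac\tau{R\vartheta_k}\le y+\frac2R\le y+\frac\delta3.
\]
Hence $y'\le y+\delta$.
\end{proof}

\subsection{Upper bound on the horizon}

\textbf{Proof of Theorem \ref{thm:main}, upper bound.}
\begin{proof}
After changing constants, it suffices to reach error $8\epsilon$ when $1/\epsilon\ge4$ is a power of two. Put $g=\max Q-Q$, which takes values in $[0,1]$, and $K(v)=\{x\in X:g(x)\le v\}$ for $v\ge0$. Take $n_b=\log(1/\epsilon)+1$ and $\varrho=3\epsilon$. The grid has mesh at most $\epsilon$. Rounding the points of (F1) gives lists $W(v)$ in $\mathcal G^d$, of a common length $M_0=\cO(\epsilon^{-(d-1)/2})$, with
\begin{equation}
\label{eq:net}
W(v)\subseteq K(v)+\epsilon\B,\quad K(v)\subseteq\conv W(v)+2\epsilon\B.
\end{equation}
Let $N$ be a power of two with
\[
N\le N_{\max}\coloneqq\min\{\sqrt H,\ \epsilon^{(d-1)/2}H\}\le1/\epsilon.
\]
In each case below, we choose $\delta$, lists of length $M=\cO(H/N)$, and a nondecreasing piecewise linear $\chi$ on $[0,N]$ with slopes at most $1/\delta$, such that $\|\chi\circ\sigma-g\|\le8\epsilon$.

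\emph{Concave targets.} Apply (F1) to $\{(x,v):x\in X,\ g(x)\le v\le1\}$ to get a set $\mathcal V$ of $\cO(H)$ points. Choose $0=v_0\le\dots\le v_N=1$ so that at most $|\mathcal V|/N$ of them have height in any open interval $(v_k,v_{k+1})$. List $k$ consists of $W(v_k)\times\{0\}$, of $W(v_{k+1})\times\{1\}$, and of the points
\begin{equation}
\label{eq:slabpoints}
\Big(p,\frac{v-v_k}{v_{k+1}-v_k}\Big),\quad(p,v)\in\mathcal V,\ v_k<v<v_{k+1},
\end{equation}
rounded to the grid. We equalize lengths by repetition. Take $h_i=1$ and $\delta=\epsilon$, and let $\chi$ interpolate $\chi(k)=v_k$. Then $\chi$ is 1-Lipschitz.

Given $x$, choose $(x'',v'')\in\conv\mathcal V$ within $\epsilon$ of $(x,g(x))$. Choose $k$ with $v_k<v_{k+1}$ and $v''=\chi(k+y'')$ for some $y''\in[0,1]$. A vertex of the polytope $\conv\mathcal V\cap\{v_k\le v\le v_{k+1}\}$ either belongs to $\mathcal V$ or lies in a bounding hyperplane of the slab. Hence $(x'',y'')$ is a convex combination of points of $K(v_k)\times\{0\}$, of $K(v_{k+1})\times\{1\}$, and of \eqref{eq:slabpoints}. By \eqref{eq:net}, $(x,y)\in E_k$ for some $y$ with $|y-y''|\le\epsilon$. For $j\ge k$, we have $x''\in K(v_{j+1})$, so $x\in P_j$. Thus $(k,y)$ is a witness, and property 1) gives
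\[
\chi(\sigma(x))\le v''+2\epsilon\le g(x)+3\epsilon.
\]

For the reverse inequality, extend $g$ to a convex 1-Lipschitz function on $\R^d$. For every $k$, each point $(p,q)$ of list $k$ has $g(p)\le\chi(k+q)+2\epsilon$. Hence $g(x')\le\chi(k+y')+5\epsilon$ on $E_k$ and on $P_j\times\{0\}$ for $j<k$. By convexity, this holds on $\hat E_k$. Property 2) now gives $g(x)\le\chi(\sigma(x))+7\epsilon$.

\emph{Quasiconcave targets.} Put $G=1/(N\epsilon)$ and $\delta=\epsilon^G$. List $k$ has $G$ blocks. Block $i\in[G]$ is $W((kG+i)\epsilon)\times\{1\}$, and its points have height factor $\epsilon^{G-i}$. Let $\chi$ interpolate $\chi(0)=0$ and $\chi(k+\epsilon^{G-i})=(kG+i)\epsilon$.

Given $x$, take the least $kG+i$, with $i\in[G]$, such that $g(x)\le(kG+i)\epsilon$. By \eqref{eq:net}, $(k,\epsilon^{G-i})$ is a witness. Hence $\chi(\sigma(x))\le g(x)+\epsilon$.

For the reverse inequality, write $\sigma(x)=k+y$, and let $i\in[G]$ be least with $y\le\epsilon^{G-i}$. Then $v\coloneqq(kG+i)\epsilon\le\chi(\sigma(x))+\epsilon$. The point given by property 2) has $y'\le2\epsilon^{G-i}$. So $x'$ is within $3\epsilon$ of a convex combination of points $p$ from lists $0,\dots,k$, in which blocks $i+1,\dots,G$ of list $k$ have total weight at most $2\epsilon$. The points of those blocks are within distance 1 of $K(v)$, and all the others are within $\epsilon$. Therefore,
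\[
\dist(x,K(v))\le\delta+3\epsilon+2\epsilon+\epsilon\le7\epsilon,
\]
and $g(x)\le\chi(\sigma(x))+8\epsilon$.

\emph{Choice of $N$.} Take $\psi(u)=\max Q-\chi(\Theta^{-1}(-u))$ on $[-\Theta(N),0]$, extended by constants. The critic has error at most $8\epsilon$ and steepness at most $\Theta(N)/\delta$. Since $N\le H/N$, its horizon is $\cO((H/N)\log^2(1/\epsilon))$. By \eqref{eq:range}, for some constant $C_1$, the logarithm of the steepness is at most
\[
C_1N^2\log^2(1/\epsilon)\quad\text{or}\quad C_1(N^2+\epsilon^{-1})\log^2(1/\epsilon)
\]
in the two cases, respectively. Put
\[
N_\kappa=\sqrt{\log\kappa/(2C_1)}\,/\log(1/\epsilon).
\]
If $N_\kappa\ge1$, take the largest power of two $N\le\min\{N_{\max},N_\kappa\}$. The steepness is then at most $\kappa$, using the hypothesis on $\kappa$ in the quasiconcave case. Moreover, $H/N=\cO(\Phi\log(1/\epsilon))$, as required.

If $N_\kappa<1$, we are in the concave case and $H=\cO(\Phi\log(1/\epsilon))$. We then use $\psi(u)=\max Q+u$ and
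\[
-\phi(x)=\min\{v:(x',v)\in\conv\mathcal V,\ \|x-x'\|\le\epsilon\}.
\]
This critic has horizon $\cO(H)$, error at most $\epsilon$, and steepness at most 1.
\end{proof}

\subsection{Counting lookahead programs}

\begin{lemma}
\label{lem:count}
Consider $n\ge2$ systems of at most $p$ linear inequalities in at most $p$ variables, whose coefficients are affine functions of a common $\theta\in\R^p$. As $\theta$ varies, the set of feasible systems takes at most $2^{\cO(p^2+p\log n)}$ values.
\end{lemma}
\begin{proof}
Write each system as $\mathsf Gu=\mathsf h$, $u\ge0$, with at most $p$ rows and $3p$ columns. It is feasible exactly when $\mathsf h$ is a nonnegative combination of linearly independent columns. By Cramer's rule, this is decided by the signs of the minors of $[\mathsf G\ \mathsf h]$. In total, these are $n2^{\cO(p)}$ polynomials in $\theta$ of degree at most $p$. Now apply (F3).
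\end{proof}

\textbf{Proof of Proposition \ref{prop:entropy}.}
\begin{proof}
We assign a short record to each $E$ and show that equal records imply close windows.

Fix a chain that describes $E$. Lift each vertex of $E$ to a solution, and add box constraints on each $z_t$ that these solutions satisfy. The width remains $\cO(1)$, and the solution set $F$ is now a polytope that projects onto $E$. Let $F_j$ be the set of solutions with $z_0=(x,y)$ and $y\le2^{-j}$. Some $z^*\in F$ has $y=0$, so
\begin{equation}
\label{eq:halving}
\tfrac12(z^*+F_j)\subseteq F_{j+1}\subseteq F_j.
\end{equation}

Cut the horizon at the multiples of $\lceil\sqrt\Lambda\rceil$, obtaining $0=t_0<\dots<t_n=T$ with $n-1\le T/\sqrt\Lambda$. For $0<i<n$, let $Y_{i,j}$ be the projection of $F_j$ onto $z_{t_i}$. Put $\Gamma=4w^2$. By (F4), we may replace $z_{t_i}$ by coordinates on the affine hull of $Y_{i,0}$ in which $\B\subseteq Y_{i,0}\subseteq\Gamma\B$. The system is still a chain that describes $E$. We record the dimensions of these coordinates, which may be zero.

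\emph{Step 1: frames at the cuts.} For $q\le w$, consider the compact convex sets $Y\subseteq\Gamma\B\subseteq\R^q$ that contain a translate of $\frac12\B$. By (F4), each has an invertible affine map $\mathsf A$ with $2\B\subseteq\mathsf AY\subseteq\frac12\Gamma\B$. This map satisfies $\B\subseteq\mathsf AY'\subseteq\Gamma\B$ for all compact convex $Y'$ near $Y$. By compactness, a finite set of maps, depending only on $w$, serves all such sets.

Starting from $\mathsf F_{i,0}=\mathrm{id}$ and using \eqref{eq:halving}, we can therefore choose frames $\mathsf F_{i,j+1}=\mathsf A_{i,j}\circ\mathsf F_{i,j}$, with each $\mathsf A_{i,j}$ in this finite set, such that
\begin{equation}
\label{eq:frames}
\B\subseteq\mathsf F_{i,j}(Y_{i,j})\subseteq\Gamma\B\qquad\text{for all }j<\Lambda.
\end{equation}
Recording them takes $\cO((n-1)\Lambda)=\cO(T\sqrt\Lambda)$ bits.

\emph{Step 2: relations between cuts.} For window $j$, use the coordinates $u_0=(x,2^jy)\in[0,1]^{d+1}$ and $u_i=\mathsf F_{i,j}(z_{t_i})\in\Gamma\B$ for $0<i<n$. Let $u_n$ be the empty vector. Let $S_{i,j}$ be the convex set of pairs $(u_{i-1},u_i)$ in these ranges that extend to a solution of stages $t_{i-1}+1,\dots,t_i$. A \emph{path} is a sequence $(u_0,\dots,u_n)$ with $(u_{i-1},u_i)\in S_{i,j}$ for all $i$. By \eqref{eq:frames}, $E^{(j)}$ is exactly the set of starting points of paths.

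Put $\delta'=\delta/(2T^2)$. We record which closed cubes of a fixed grid of mesh $\delta'$ meet each $S_{i,j}$. Fix the frames, and let $T_i=t_i-t_{i-1}$. For segment $i$, this record answers $\Lambda(1/\delta')^{\cO(1)}$ feasibility questions. Each is a system of size $\cO(T_i)$ that depends affinely on the same $\cO(T_i)$ coefficients of the segment. By Lemma \ref{lem:count}, the answers can be encoded in $\cO(T_i^2+T_i\log(\Lambda/\delta'))$ bits. Since $T_i\le\lceil\sqrt\Lambda\rceil$, the whole record has $\cO(T(\sqrt\Lambda+\log(T/\delta)))$ bits.

\emph{Step 3: errors do not compound.} Let two chains have the same record, and mark the second with primes. Fix $j$ and drop it from the notation. Every point of $S_i'$ is within $\delta'$ of $S_i$. Let $O_i$ be the convex set of all $u_i$ that can be continued through $S_{i+1},\dots,S_n$. Thus $O_0=E^{(j)}$, and $\B\subseteq O_i$ for $0<i<n$.

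For each $0<i<n$, choose a path with $u_i=0$, and let $(o_0,\dots,o_n)$ be the average of these paths. If $n=1$, take any path. By convexity,
\begin{equation}
\label{eq:center}
\delta'\B\subseteq T\delta'(O_i-o_i),\qquad i\in[n].
\end{equation}
We claim that, with $\rho_i=1+2(n-i)T\delta'$,
\[
O_i'\subseteq o_i+\rho_i(O_i-o_i),\qquad i\in[n].
\]
This is trivial for $i=n$. Assume it for $i$, and let $u'\in O_{i-1}'$. Choose $v'\in O_i'$ with $(u',v')\in S_i'$, and $(u,v)\in S_i$ within $\delta'$ of $(u',v')$. By \eqref{eq:center}, $v\in o_i+\rho(O_i-o_i)$, where $\rho=\rho_i+T\delta'$. Shrinking $(u,v)$ toward $(o_{i-1},o_i)\in S_i$ by the factor $1/\rho$ gives a point of $S_i$ whose second component lies in $O_i$. Hence
\[
u\in o_{i-1}+\rho(O_{i-1}-o_{i-1}).
\]
If $i>1$, another use of \eqref{eq:center} proves the claim for $i-1$. If $i=1$, then, as $O_0$ has diameter at most 1,
\[
\dist(u',O_0)\le\delta'+\rho-1\le2T^2\delta'=\delta.
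\]
Exchanging the two chains gives $d_H(E^{(j)},E'^{(j)})\le\delta$.
\end{proof}

\subsection{Lower bound on the horizon}

\begin{lemma}
\label{lem:pairs}
For each class $\mathcal Q$, its value of $H$, and small $\epsilon$, there are $n\ge c_1H$ pairs $(x_i,x_i')$ in $X$, with $c_1=c_1(d)>0$, such that for every $\varsigma\in\{\pm1\}^n$, some $Q\in\mathcal Q$ has $\varsigma_i(Q(x_i)-Q(x_i'))\ge4\epsilon$ for all $i$.
\end{lemma}
\begin{proof}
Translate $X$ to $[-\frac12,\frac12]^d$. The pairs are $(p,-p)$, where $p$ runs over a symmetric set of nonzero points. For arbitrary labels $\iota_p\in\{0,1\}$, we construct $g=-Q$ such that $g(p)-4\epsilon\iota_p$ depends only on $\|p\|_2$.

For $\Qc$, use the nonzero points of $2\sqrt{d\epsilon}\,\mathbb Z^d\cap X$ and
\[
g(x)=\max_p\big\{(2p^\top x-\|p\|_2^2)/d+4\epsilon\iota_p\big\}.
\]
This is convex and 1-Lipschitz. Distinct points satisfy $\|p-p'\|_2^2/d\ge4\epsilon$, so $g(p)=\|p\|_2^2/d+4\epsilon\iota_p$.

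For $\Qq$, take a maximal symmetric set $\mathcal U$ of Euclidean unit vectors with $u^\top u'\le1-32\sqrt d\,\epsilon$ for $u\ne u'$. Its size is of order $\epsilon^{-(d-1)/2}$. Use the points $p=\sqrt d\,\rho u$, where $u\in\mathcal U$ and $\rho$ is a multiple of $8\epsilon$ in $[\frac1{4\sqrt d},\frac1{2\sqrt d}]$. Let $\iota_u(\rho)$ interpolate the labels along the ray of $u$ linearly, extended by constants to $\R$. Then $g_u(\rho)=\rho/2+4\epsilon\iota_u(\rho)$ has slopes in $[0,1]$. Hence
\[
g(x)=\max_{u\in\mathcal U}g_u(u^\top x/\sqrt d)
\]
is quasiconvex and 1-Lipschitz. At $p=\sqrt d\,\rho u$, each $u'\ne u$ contributes at most $\rho u^\top u'/2+4\epsilon\le\rho/2$. Thus $g(p)=\rho/2+4\epsilon\iota_p$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:main}, lower bound.}
\begin{proof}
Let $T=T^*(\mathcal Q,\epsilon,\kappa)$, and pad shorter programs with empty stages. Since $\Phi\le3H$, we may assume $T\le H$, so $\log(T/\epsilon)=\cO(\log(1/\epsilon))$. By carrying the accumulated reward as an extra coordinate, a chain of width $\cO(w)$ and horizon $T$ can describe any set
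\[
\{(x,y)\in[0,1]^{d+1}:\phi(x)+\alpha'y\ge\alpha\},\qquad\alpha,\alpha'\in\R.
\]
We treat the three terms of $\Phi$ in turn.

\emph{First term.} This is trivial for $d=1$, so let $d\ge2$. For a nonempty compact convex $K\subseteq X$, the target $-\dist(\cdot,K)$ lies in both classes. Let $\psi\circ\phi$ be within $\epsilon$ of it, and put $P=\{x\in X:\phi(x)\ge\min_K\phi\}$. Monotonicity of $\psi$ gives $K\subseteq P\subseteq K+2\epsilon\B$. Apply Proposition \ref{prop:entropy} to the polytopes $P\times[0,1]$, with $\Lambda=1$ and $\delta=\epsilon$. Sets $K$ at distance greater than $3\epsilon$ give different classes. By (F2), $\epsilon^{-(d-1)/2}=\cO(T\log(1/\epsilon))$.

\emph{Second term.} Take the $n$ pairs and $2^n$ targets of Lemma \ref{lem:pairs}, with an $\epsilon$-accurate critic for each. Monotonicity forces $\varsigma_i(\phi(x_i)-\phi(x_i'))>0$. By LP duality, $\phi(x_i)\ge\phi(x_i')$ holds exactly when some primal feasible point for $x_i$ has objective value at least that of some dual feasible point for $x_i'$. This is a linear system of size $\cO(T)$, affine in the $\cO(T)$ coefficients of the program. Lemma \ref{lem:count} gives $n=\cO(T^2+T\log n)$. Hence $\sqrt H=\cO(T)$.

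\emph{Third term.} Let $\kappa<\infty$. For each of the same critics, put $\bar\phi=(\max\phi-\phi)/\osc\phi$. This function is convex, takes values in $[0,1]$, and has minimum 0. Apply Proposition \ref{prop:entropy} to the grounded polytopes $E=\{(x,y):\bar\phi(x)\le y\le1\}$, with $\Lambda=\lceil\log\kappa\rceil+1$ and $\delta=\epsilon/4$. We claim that the $2^n$ critics give different classes.

Otherwise, there are targets $Q,Q'$, with critics $f,f'$ in the same class, and points $x,x'$ with
\[
Q(x)\ge Q(x')+4\epsilon,\qquad Q'(x')\ge Q'(x)+4\epsilon.
\]
By symmetry, assume $\mu\coloneqq\bar\phi(x)\le\bar\phi'(x')$. Let $j\le\Lambda-1$ be largest with $\mu\le2^{-j}$. Then $2^{-j}\le2\mu+1/\kappa$. Since $(x,2^j\mu)\in E^{(j)}$, some $\tilde x\in X$ within $\epsilon/4$ of $x$ has
\[
\bar\phi'(\tilde x)\le\mu+\delta2^{-j}\le(1+\epsilon/2)\mu+\epsilon/(4\kappa).
\]
Move $\tilde x$ a fraction $\epsilon/2$ of the way to a zero of $\bar\phi'$. By convexity, the new point $\hat x$ satisfies
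\[
\|\hat x-x\|\le3\epsilon/4,\qquad\bar\phi'(\hat x)\le\bar\phi'(x')+\epsilon/(4\kappa).
\]
Monotonicity and the steepness bound give $f'(\hat x)\ge f'(x')-\epsilon/4$. Hence $Q'(x)\ge Q'(x')-3\epsilon$, a contradiction.

The claim yields $H=\cO(T(\sqrt{\log\kappa}+\log(1/\epsilon)))$. As $\log\kappa\ge1$, we get $H/\sqrt{\log\kappa}=\cO(T\log(1/\epsilon))$. Adding the three bounds proves the result.
\end{proof}

An $\epsilon$-accurate critic with an affine RWF has steepness at most $1+2\epsilon\le2$. The first row of Table \ref{tab:exponents} therefore follows from the case $\kappa=2$ and the affine critic constructed above.

\textbf{Proof of Corollary \ref{cor:rl}.}
\begin{proof}
Take $f$ with $\|f-Q^*\|\le\epsilon$ from Theorem \ref{thm:main}. Since $\psi$ is nondecreasing, $\pi_\phi$ is greedy for $f$. Thus $\mathcal T^{\pi_\phi}f$ is the image of $f$ under the Bellman optimality operator, which is a $\gamma$-contraction with fixed point $Q^*$. This gives the residual bound. Moreover, $Q^*(s,\pi_\phi(s))\ge\max_aQ^*(s,a)-2\epsilon$ for every $s$. The discounted sum of these losses along a trajectory of $\pi_\phi$ gives the bound on the return.

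For the converse, choose $Q\in\mathcal Q$ that requires horizon $T^*(\mathcal Q,\epsilon,\kappa)$. Let the reward be $Q$, and draw each next state from one fixed distribution. Then $Q^*-Q$ and $\mathcal T^\pi f-Q$ are constant functions. In particular, $Q^*\in\mathcal Q$. If $\|f-\mathcal T^\pi f\|\le\epsilon$, shifting $\psi$ by a constant gives a critic within $\epsilon$ of $Q$ with the same horizon and steepness. The lower bound of Theorem \ref{thm:main} applies.
\end{proof}

\end{document}
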